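# The Welfare Cost of Budget Balance in Multi-Period Linear-Quadratic Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Scaled Vickrey-Clarke-Groves (VCG) mechanism of Ma and Kumar is incentive compatible, efficient, individually rational and budget balanced whenever the bids satisfy a "market power balance" condition. We ask how much welfare must be given up if dominant strategies, individual rationality and the absence of a deficit are required at *every* bid profile, and whether scaling is the right way to raise the money.

We consider $N$ deterministic linear-quadratic agents with common, known system parameters. Their private information is i.i.d., with a known continuous positive density on a compact convex set of fixed dimension $d$. The least expected total welfare loss is of order $1/N$ for $d=1$, $1/(N\log N)$ for $d=2$, and $N^{-d/2}$ for $d\ge3$. We determine the leading constant in each case.

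Scaling acts as a flat participation fee. At its break-even level, the individually rational version of this fee exceeds the least loss by an unbounded factor when $d\le2$. When $d\ge3$ the factor is $\frac12(1-2/d)^{-d/2}$, whatever the density. The probability of market power balance tends to one exactly when $d\ge3$. The three optimal rates persist, under a nondegeneracy condition, when the system parameters are heterogeneous and private.

## I. Introduction

An Independent System Operator (ISO) schedules generators and loads whose utility functions it does not know. The VCG mechanism makes truthful bidding dominant, produces the efficient schedule, and leaves no agent worse off than if it had stayed out. It also runs a deficit.

Ma and Kumar [1] propose to recover the deficit by multiplying the first term of each VCG payment by a constant $c$. Their Scaled VCG (SVCG) mechanism has all four desired properties at bid profiles that satisfy a Market Power Balance (MPB) condition. They apply it to multi-period linear-quadratic (LQ) markets and study large populations, assuming that MPB continues to hold.

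An ISO must fix its rules before it sees the bids. An agent whose marginal values happen to be close to the market prices gains almost nothing from trade, so it cannot pay a share of the deficit. Rules that are to work at every profile must therefore sacrifice some efficiency. We determine how much.

The answer depends on the dimension $d$ of an agent's private information, which can be as large as the number of periods cleared together. When the curvature of the utilities is common and known, shrinking all trades in proportion gives a total loss of order $1/N$ in any dimension. This is also the classical order for double auctions. We show that it is optimal only for $d=1$. The optimal order is $1/(N\log N)$ for $d=2$ and $N^{-d/2}$ for $d\ge3$, and we find the constants (Theorem 2).

The reason is geometric. Relative to VCG, any truthful mechanism imposes a surcharge on each agent, and the gradient of that surcharge is the distortion of the agent's schedule. The welfare loss is thus a Dirichlet energy. Budget balance bounds the mean surcharge from below, while individual rationality makes the surcharge nonpositive at the type that does not wish to trade. Holding a function down near one point is expensive on a line, logarithmically cheap in the plane, and polynomially cheap in higher dimensions.

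This reasoning concerns only the expected budget. To exclude a deficit at every profile, we let the bids select among three clearing regimes in a way that preserves dominant strategies (Theorem 3). The stronger requirement costs nothing to leading order.

The same analysis evaluates scaling. In our model, MPB says that no agent lies within one standard error of the market mean, and this becomes certain in the limit only when $d\ge3$ (Theorem 1). The flat fee that scaling imposes has the optimal order in exactly those dimensions (Theorem 4).

Section II reviews earlier work. Section III gives the model, analyzes the SVCG mechanism and states the main theorem. Section IV proves the lower bound, and Sections V and VI construct mechanisms that attain it. Section VII treats unknown system parameters, and Section VIII concludes.

## II. Related Works

The conflict among efficiency, incentives, participation and the budget goes back to Green and Laffont [2] and Myerson and Satterthwaite [3]. For traders of one unit of one good, Gresik and Satterthwaite [4], McAfee [5], and Satterthwaite and Williams [6] study how quickly it disappears as the market grows. Tatur [7] obtains the sharp constant for a total loss of order $1/N$, using VCG with a transaction fee. Our case $d=1$ is an analogue of his result for a divisible good.

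The closest work on divisible goods is by Andreyanov and Sadzik [8]. They impose ex-post incentive, participation and budget constraints, and allow interdependent values. They show that a price rising linearly in the quantity traded gives the best order of inefficiency under a prior-free, ex-post criterion. We keep the constraints ex post but average the loss over a prior, which is what permits faster rates.

Kovalenkov [9] uses a fixed fee in strategy-proof, approximately Walrasian mechanisms. Segal-Halevi et al. [10] give a truthful, asymptotically efficient double auction for several kinds of goods. Le et al. [11] keep efficiency and study how far the realized deficit can be limited.

In multidimensional screening, Armstrong [12] shows that a monopolist typically excludes some types, and Rochet and Choné [13] treat its problem as a variational problem for the indirect utility. We use the same formulation. O'Brien [14] studies a limit of that problem in which the exclusion region vanishes, and also uses a Poincaré inequality to compare the indirect utility with a quadratic.

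Our mechanisms are affine maximizers with pivot payments [15], [16]. The possibility of exact budget balance for quadratic utilities with known curvature is due to Groves and Loeb [17], and the first part of Theorem 1 is an instance of it.

We are not aware of earlier results on how the optimal rate depends on the dimension, or of sharp constants for multidimensional types.

## III. Deterministic Linear-Quadratic Markets

### A. Model

There are $N\ge3$ agents and $T$ periods. Agent $i$ consumes $u_i(t)$, which is negative for production, and its state follows
$$x_i(t+1)=ax_i(t)+bu_i(t)+w_i(t).$$
Its one-step utility is $qx_i^2(t)+ru_i^2(t)+\ell_i(t)u_i(t)$, with $q\le0$ and $r<0$. The agent privately knows $x_i(0)$, $w_i(\cdot)$ and $\ell_i(\cdot)$ at the outset. Until Section VII, the parameters $a,b,q,r$ are common and known.

After eliminating the state, the utility of a schedule $u_i$, relative to not trading, is
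$$F_i(u_i)=\theta_i^Tu_i-\tfrac12u_i^TMu_i .$$
Here $M$ is positive definite and the *type* $\theta_i$ is linear in the private data. An allocation is *balanced* if $\sum_iu_i=0$.

Three normalizations lose no generality.

1. A linear change of variables makes $M$ the identity.
2. The mean type can be subtracted from every type. This changes the payments by amounts that sum to zero.
3. Schedules can be projected onto the span of the types. Charging each agent the quadratic cost it saves leaves all net utilities unchanged, and does not reduce revenue or welfare.

We therefore take
$$F_i(u_i)=\theta_i^Tu_i-\tfrac12|u_i|^2,\qquad \theta_i,u_i\in\mathbb R^d .$$
For example, $d=T$ if the marginal values $\ell_i(t)$ vary freely.

**Assumption 1.** The types are i.i.d. with mean zero. Their density $f$ is supported on a compact convex set $\Theta\subset\mathbb R^d$ with nonempty interior, and is continuous and positive on $\Theta$.

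The origin is then interior to $\Theta$. Put $\sigma^2=\mathbb E|\theta_i|^2$, $f_0=f(0)$ and $R=\operatorname{diam}\Theta$, and let $\omega_d$ be the volume of the unit ball. Limits are taken as $N\to\infty$ with $d$ and $f$ fixed. An event has *overwhelming probability* if the probability of its complement is exponentially small in $N$.

**Definition 1.** A mechanism is a measurable map from bids in $\Theta^N$ to a balanced allocation $u$ and payments $p_i$. It is *admissible* if it has the following three properties, as defined in [1].

- *Incentive compatibility (IC):* truthful bidding is a dominant strategy.
- *Individual rationality (IR):* the truthful net utility $V_i=F_i(u_i)-p_i$ is nonnegative at every profile.
- *Budget balance (BB):* $\sum_ip_i\ge0$ at every profile.

Let $\bar\theta$ be the average type and $\bar\theta_{-i}$ the average without agent $i$. The efficient allocation is $u_i^*=\theta_i-\bar\theta$, with welfare $F=\frac12\sum_i|u_i^*|^2$. The *loss* of a balanced allocation is
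$$\Lambda=F-\sum_iF_i(u_i)=\tfrac12\sum_i|u_i-u_i^*|^2 .$$

Let $H_i$ be the optimal welfare without agent $i$. The marginal contributions $m_i=F-H_i$ satisfy
$$m_i=\frac{N-1}{2N}|\theta_i-\bar\theta_{-i}|^2=\frac{N}{2(N-1)}|u_i^*|^2,\qquad \sum_im_i=\frac{NF}{N-1}. \tag{1}$$
The VCG deficit is therefore $\sum_im_i-F=F/(N-1)$, and its expectation is $\sigma^2/2$.

**Example 1.** Let $u_i=\frac{N-2}{N-1}u_i^*$ and $p_i=\bar\theta^Tu_i$. This is the familiar outcome of a uniform-price double auction with linear bids (cf. [8]). Here $V_i=\frac{N-2}{N-1}m_i$ is nonnegative and convex in $\theta_i$, with gradient $u_i$, and the payments sum to zero. So the mechanism is admissible. Its expected loss is $\sigma^2/(2(N-1))$ in every dimension.

### B. Scaling and Market Power Balance

The SVCG mechanism allocates $u^*$ and charges $p_i=cH_i-\sum_{j\ne i}F_j(u_j^*)$. The MPB condition is $(N-1)\max_iH_i\le\sum_iH_i$.

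**Theorem 1.** *Let Assumption 1 hold, and put $c_N=1+\frac1{N(N-2)}$.*

1. *With $c=c_N$, the SVCG payments sum to zero at every profile.*
2. *These payments satisfy IR at a profile if and only if MPB holds there. MPB is equivalent to*
$$\min_i|\theta_i-\bar\theta|^2\ \ge\ \frac1{N(N-1)}\sum_j|\theta_j-\bar\theta|^2 . \tag{2}$$
*Where it fails, no value of $c$ gives both IR and BB.*
3. *The probability of MPB tends to $0$ if $d=1$, to $e^{-\pi f_0\sigma^2}$ if $d=2$, and to $1$ if $d\ge3$.*

*Proof.* Parts 1 and 2 are trivial when $F=0$, so let $F>0$. We have $V_i=F-cH_i$ and $\sum_ip_i=c\sum_iH_i-(N-1)F$. By (1), $\sum_iH_i=N(N-2)F/(N-1)$. Hence BB holds exactly when $c\ge(N-1)F/\sum_iH_i=c_N$, with zero surplus at $c_N$.

At $c=c_N$, the IR inequality $F\ge c_N\max_iH_i$ is MPB. It can be rewritten as $\min_im_i\ge F/(N-1)^2$, which is (2). Increasing $c$ can only lower the $V_i$.

For part 3, first let $d\ge3$. The right side of (2) is at most $R^2/(N-1)$. Since $\theta_i$ has a bounded density and is independent of $\bar\theta_{-i}$, a union bound shows that (2) fails with probability $O(N^{1-d/2})$.

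Now let $d\le2$ and $\zeta=N^{-1/3}$. Call a type *inner* if it lies in the ball $B(0,\zeta)$. The number $n$ of inner types satisfies $n/(Nf_0\omega_d\zeta^d)\to1$ in probability. Let $\tilde\theta$ be $1/N$ times the sum of the other types. Then
$$|\bar\theta-\tilde\theta|\le n\zeta/N=o_P(N^{-1/2}),\qquad |\tilde\theta|=o_P(\zeta).$$

Condition on the set of inner agents and on the other types. The inner types are then i.i.d. with density proportional to $f$ on $B(0,\zeta)$. For fixed $s>0$, the conditional probability that none lies in $B(\tilde\theta,s/\sqrt N)$ is
$$\exp\big(-(1+o_P(1))f_0\omega_ds^dN^{1-d/2}\big).$$
The right side of (2) is $(\sigma^2+o_P(1))/N$. Letting $s$ tend to $\sigma$ from above and from below gives the stated limits. ∎

At $c=c_N$, scaling adds $H_i/(N(N-2))$ to agent $i$'s VCG payment. This is a flat fee: it does not depend on the agent's own bid, and its mean is $\sigma^2/(2N)$.

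By (1), the mechanism gives $\mathbb E[V_i\mid\theta_i]=\frac{N-1}{2N}|\theta_i|^2\ge0$. Thus efficiency is attainable if participation is required only in this interim sense. The loss studied below comes from requiring it ex post.

### C. The Least Attainable Loss

Let $L_N$ be the infimum of $\mathbb E\Lambda$ over admissible mechanisms. For $d=1$ define
$$h_\lambda(x)=\begin{cases}\mathbb P(\theta_1>x),&x>\lambda,\\-\mathbb P(\theta_1<x),&x<\lambda,\end{cases}\qquad I(\lambda)=\int_\Theta\frac{h_\lambda^2}{f}.$$

**Theorem 2.** *Under Assumption 1,*
$$L_N\sim\begin{cases}\dfrac{\sigma^4}{8I(0)\,N},&d=1,\\[3mm]\dfrac{\pi f_0\sigma^4}{2N\log N},&d=2,\\[3mm]\dfrac{d}{d+2}\Big(1-\dfrac2d\Big)^{d/2}\dfrac{\omega_df_0\sigma^{d+2}}{N^{d/2}},&d\ge3.\end{cases}$$
*The lower bound also holds for randomized mechanisms that satisfy IC and IR in expectation over their own randomness, and that satisfy only $\mathbb E\sum_ip_i\ge0$ in place of BB.*

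## IV. The Lower Bound

We first bound the mean surcharge that can be collected from one agent at a given cost in distortion.

**Lemma 1.** *Let $f$ be a probability density on $\Theta$ that lies between two positive constants, and let $B(\lambda,\delta)\subset\Theta$. Let $t$ be locally Lipschitz in the interior of $\Theta$, with*
$$t(x)\le\tfrac12|x-\lambda|^2,\qquad \mathcal E:=\int|\nabla t|^2f<\infty .$$
*If $d=1$, then $\int tf\le\sqrt{I(\lambda)\mathcal E}$. If $d\ge2$ and $0<\rho<\delta/2$, then*
$$\int tf\le\frac{d\rho^2}{2(d+2)}+\Bigg(\sqrt{\frac{G(\rho)}{d\omega_df_-}}+C\Bigg)\sqrt{\mathcal E}. \tag{3}$$
*Here $f_->0$ is any lower bound for $f$ on $B(\lambda,\delta)$, the constant $C$ depends only on $\Theta$, $\delta$ and the bounds on $f$, and*
$$G(\rho)=\tfrac14+\log\frac\delta\rho\quad(d=2),\qquad G(\rho)=\frac{2d}{d^2-4}\,\rho^{2-d}\quad(d\ge3).$$

*Proof.* For $d=1$, Fubini's theorem gives $\int tf=t(\lambda)+\int t'h_\lambda$. Now use $t(\lambda)\le0$ and the Cauchy-Schwarz inequality.

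For $d\ge2$, let $y(r)$ be the mean of $t$ over the sphere of radius $r$ about $\lambda$. Then
$$y(r)\le r^2/2,\qquad d\omega_df_-\int_0^\delta y'(r)^2r^{d-1}\,dr\le\mathcal E .$$
Put $W(r)=\min\{1,(r/\rho)^d\}$. Direct integration gives $\int_0^\delta W^2r^{1-d}\,dr\le G(\rho)$. For $\delta/2\le s<\delta$, integration by parts and Cauchy-Schwarz give
$$y(s)=\int_0^\rho yW'\,dr+\int_0^sy'W\,dr\le\frac{d\rho^2}{2(d+2)}+\sqrt{\frac{G(\rho)\,\mathcal E}{d\omega_df_-}} .$$
The mean of $t$ over the annulus $\delta/2\le|x-\lambda|<\delta$ obeys the same bound.

The Poincaré inequality on a bounded convex domain [18] states that $\|t-t_\Theta\|_{L^2(\Theta)}\le C_\Theta\|\nabla t\|_{L^2(\Theta)}$, where $t_\Theta$ is the mean of $t$ over $\Theta$. Hence the annulus mean and $\int tf$ both differ from $t_\Theta$ by at most a constant times $\sqrt{\mathcal E}$. This proves (3). ∎

*Proof of the lower bound in Theorem 2.* Take a possibly randomized mechanism with $\mathbb E\Lambda<\infty$. Let $V_i$ and $\tilde u_i$ be agent $i$'s net utility and allocation, averaged over the mechanism's randomness. IC gives
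$$V_i(\theta_i',\theta_{-i})\ge V_i(\theta)+(\theta_i'-\theta_i)^T\tilde u_i(\theta).$$
So $V_i$ is convex in $\theta_i$, with gradient $\tilde u_i$ almost everywhere.

Define the surcharge $t_i=m_i-V_i$. By (1), $\nabla_{\theta_i}t_i=u_i^*-\tilde u_i$ almost everywhere. IR and Jensen's inequality give
$$t_i\le\tfrac12|\theta_i-\bar\theta_{-i}|^2,\qquad \sum_i\mathbb E|\nabla_{\theta_i}t_i|^2\le2\,\mathbb E\Lambda . \tag{4}$$
The expected revenue is
$$\mathbb E\Big[F-\Lambda-\sum_iV_i\Big]=\sum_i\mathbb Et_i-\frac{\sigma^2}2-\mathbb E\Lambda .$$
It is nonnegative, so
$$\frac1N\sum_i\mathbb Et_i\ge\varepsilon:=\frac{\sigma^2}{2N}. \tag{5}$$

Fix $\delta$ with $B(0,2\delta)\subset\Theta$, and let $f_-$ be the infimum of $f$ on that ball. By Hoeffding's inequality, $|\bar\theta_{-i}|\le\delta$ with overwhelming probability. On this event, apply Lemma 1 to $t_i(\cdot,\theta_{-i})$ with $\lambda=\bar\theta_{-i}$. Off it, use $t_i\le R^2/2$.

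Now average over $\theta_{-i}$ and $i$, using (4), (5) and concavity of the square root. For $d\ge2$ we obtain
$$(1-o(1))\,\varepsilon\le\frac{d\rho^2}{2(d+2)}+\Bigg(\sqrt{\frac{G(\rho)}{d\omega_df_-}}+C\Bigg)\sqrt{\frac{2\,\mathbb E\Lambda}N}. \tag{6}$$
In both of the following choices $G(\rho)\to\infty$, so $C$ is negligible.

For $d\ge3$, take $\rho^2=2\varepsilon(d-2)/d$. Then
$$\mathbb E\Lambda\ge(1-o(1))\frac N2\Big(\frac{4\varepsilon}{d+2}\Big)^2\frac{d\omega_df_-}{G(\rho)}\sim\frac d{d+2}\Big(1-\frac2d\Big)^{d/2}\frac{\omega_df_-\sigma^{d+2}}{N^{d/2}} .$$

For $d=2$, take $\rho^2=\varepsilon/\log N$. Then $G(\rho)\sim\frac12\log N$, and
$$\mathbb E\Lambda\ge(1-o(1))\frac{\pi f_-\sigma^4}{2N\log N}.$$

For $d=1$, the same averaging gives
$$\mathbb E\Lambda\ge(1-o(1))\frac{N\varepsilon^2}{2\sup_{|\lambda|\le\delta}I(\lambda)} .$$

None of the $o(1)$ terms depends on the mechanism. Let $\delta\to0$ and use the continuity of $f$ and $I$. ∎

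## V. Budget Balance and Individual Rationality at Every Profile

To raise revenue, the ISO subtracts a small tariff from each bid before optimizing. For a function $\gamma$ with $\gamma(0)=0$, put
$$J_\gamma(u)=\sum_i\Big[F_i(u_i)-\frac1N\gamma(u_i)\Big].$$

**Definition 2.** A *tariff sequence* consists of lower semicontinuous functions $g_N:\mathbb R^d\to[0,\infty)$ with $g_N(0)=0$, such that:

- the $g_N$ are uniformly bounded on bounded sets and are $C^2$ away from the origin;
- on each compact subset of $\mathbb R^d\setminus\{0\}$, their Hessians are uniformly bounded and they converge uniformly to a function $g$.

The *level* of the sequence is $\kappa=\mathbb Eg(\theta_1)$.

A level above $\sigma^2/2$ covers the VCG deficit at typical profiles. It need not do so when the types are unusually dispersed or when few agents trade. To handle those profiles we need a revenue bound that holds pointwise. It is stated in enough generality for Section VII, and it does not require $J_\gamma$ to be concave.

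**Lemma 2.** *Let each $F_i$ be a concave quadratic with $F_i(0)=0$ and Hessian of norm at most $\mu$. Let $u$ maximize $J_\gamma$ over balanced allocations. Let $A$ be a set of $n\ge2$ agents such that, for each $j\in A$, the function $\gamma$ is $C^2$ with Hessian of norm at most $C$ on a neighborhood of the closed ball with center $u_j$ and radius $\max_i|u_i|/(n-1)$. Suppose that*
$$p_i\ge F_i(u_i)-J_\gamma(u)+J_\gamma(v)\quad\text{for all $i$ and all balanced $v$ with }v_i=0 . \tag{7}$$
*Then*
$$\sum_ip_i\ge\frac1N\sum_i\gamma(u_i)-\frac{\mu+C/N}{2(n-1)}\sum_i|u_i|^2 .$$

*Proof.* By optimality, the gradient of $F_j-\gamma/N$ at $u_j$ has the same value $\lambda$ for all $j\in A$. Given $i$, form $v$ by setting $v_i=0$ and dividing $u_i$ equally among the members of $A\setminus\{i\}$. There are at least $n-1$ of them. Taylor's theorem and (7) give
$$p_i\ge\frac{\gamma(u_i)}N+\lambda^Tu_i-\frac{\mu+C/N}{2(n-1)}|u_i|^2 .$$
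Sum over $i$ and use $\sum_iu_i=0$. ∎

**Theorem 3.** *Let Assumption 1 hold, and let $(g_N)$ be a tariff sequence of level $\kappa>\sigma^2/2$. For all large $N$ there is an admissible mechanism with the following properties. Its loss is $O(N)$ at every profile. With overwhelming probability, its allocation maximizes $J_{g_N}$ over balanced allocations, and at least a fixed positive fraction of the agents trade.*

*Proof.* **Construction.** Put
$$\delta=\tfrac14\big(\kappa-\tfrac12\sigma^2\big),\qquad \nu=\frac{\sigma^2}{3R^2}\le\frac13,\qquad K=\frac{3R^2}{\nu^2}.$$
For $\eta>0$ define
$$\chi(x)=\begin{cases}g(x)-\frac12|x|^2,&|x|>2\eta,\\-K-5\eta^2,&|x|\le2\eta.\end{cases}$$
As $\eta\to0$, $\mathbb E\chi(\theta_1)\to4\delta$. Fix $\eta\le\sigma/9$ with $\mathbb E\chi(\theta_1)\ge3\delta$, and set
$$\gamma_1=g_N,\qquad \gamma_2(x)=2g_N(x)+K\mathbf 1_{\{|x|>\eta\}}-\tfrac12|x|^2 .$$

The ISO chooses the regime and allocation with the highest *score*, breaking ties measurably.

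| Regime | Permitted allocations | Score |
|---|---|---|
| 0 | $u=0$ | $N\sigma^2/4$ |
| 1 | all balanced $u$ | $J_{\gamma_1}(u)$ |
| 2 | all balanced $u$ | $J_{\gamma_2}(u)+K+\delta$ |

The maximum $P$ exists, because the scores are upper semicontinuous and tend to $-\infty$ as $|u|\to\infty$. Let $P_{-i}$ be the maximum under the further restriction $u_i=0$. It does not depend on agent $i$'s bid. Charge
$$p_i=F_i(u_i)-P+P_{-i},$$
with everything evaluated at the bids.

Agent $i$'s net utility is the score of the chosen outcome, evaluated at its true type and the others' bids, minus $P_{-i}$. So IC holds. IR holds because $P\ge P_{-i}$.

For any balanced $u$, the score in regime 2 minus the score in regime 1 equals $\delta-\beta(u)$, where
$$\beta(u)=\frac1N\sum_i\Big[g_N(u_i)-\tfrac12|u_i|^2-K\mathbf 1_{\{|u_i|\le\eta\}}\Big].$$
Hence the chosen allocation satisfies
$$\beta(u)\ge\delta\ \text{ in regime 1},\qquad \beta(u)\le\delta\ \text{ in regime 2}. \tag{8}$$

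**Uniform estimates.** All error terms in this step and the next are uniform over $\Theta^N$. Put $a_1=1$ and $a_2=1-1/N$. Put $\tilde\gamma_1=\gamma_1$ and $\tilde\gamma_2=\gamma_2+\frac12|x|^2$, which are both nonnegative. For $k=1,2$ and balanced $u$,
$$J_{\gamma_k}(u)=\frac F{a_k}-\frac{a_k}2\sum_i\Big|u_i-\frac{u_i^*}{a_k}\Big|^2-\frac1N\sum_i\tilde\gamma_k(u_i).$$
Compare a maximizer $u$ with $u^*/a_k$, and recall that $|u_i^*|\le R$. This gives
$$\max J_{\gamma_k}=F+O(1),\qquad \sum_i|u_i-u_i^*|^2=O(1). \tag{9}$$
In particular $\max_i|u_i|=O(1)$, and $z:=\frac1{2N}\sum_i|u_i|^2\le R^2$ for large $N$. The loss is $O(1)$ in regimes 1 and 2, and is $F=O(N)$ in regime 0.

**Budget balance.** In regime 0 we have $P=P_{-i}$, so all payments are zero.

Suppose regime $k\in\{1,2\}$ is chosen. By (9), $\frac1N\sum_i|u_i^*|^2\ge\sigma^2/2-o(1)$. The fraction of agents with $|u_i^*|\ge\sigma/3$ is therefore at least $(7/18-o(1))\sigma^2/R^2$. By (9) again, all but $O(1)$ of these agents have $|u_i|>2\eta$.

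So for large $N$ the set $A=\{j:|u_j|>k\eta\}$ has size $n\ge\nu N$. Since $\max_i|u_i|/(n-1)\to0$, the smoothness hypothesis of Lemma 2 holds for $\gamma_k$ with a fixed $C$. Condition (7) holds by the definition of $P_{-i}$. Thus
$$\sum_ip_i\ge\frac1N\sum_i\gamma_k(u_i)-\frac Nn\,z-o(1).$$

If $k=1$, note that $\frac Nnz\le z+\frac{R^2}\nu(1-\frac nN)$ and $K\ge R^2/\nu$. Together with (8), this gives
$$\sum_ip_i\ge\beta(u)-o(1)\ge\delta-o(1).$$
If $k=2$, then
$$\sum_ip_i\ge K\nu-R^2-\frac{R^2}\nu-o(1)\ge\frac{R^2}\nu-o(1).$$
Hence BB holds at every profile once $N$ is large.

**Regime 1 is typical.** Choose $\zeta\le\eta/2$ so that $g(x)-\frac12|x|^2$ varies by at most $\delta/4$ between any two points of $\{\eta\le|x|\le R+\eta\}$ that are within $2\zeta$ of each other. By Hoeffding's inequality, with overwhelming probability,
$$F\ge N\sigma^2/3,\qquad |\bar\theta|\le\zeta,\qquad \frac1N\sum_i\chi(\theta_i)\ge2\delta .$$
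On this event, (9) rules out regime 0 for large $N$.

Let $u$ maximize $J_{\gamma_2}$. By (9), all but $O(1)$ agents have $|u_i-\theta_i|\le2\zeta$. For such an agent and large $N$, the $i$th summand of $\beta(u)$ is at least $\chi(\theta_i)-\delta/2$. When $|\theta_i|>2\eta$, this follows from uniform convergence and the choice of $\zeta$. Otherwise it follows from $|u_i|\le3\eta$.

The remaining summands are bounded below, so $\beta(u)\ge3\delta/2-o(1)$. By (8), regime 2 is not chosen. ∎

## VI. Optimal Tariffs and Flat Fees: Asymptotics

We now choose the tariff. Throughout this section the mechanism is that of Theorem 3, whose exceptional event contributes an exponentially small amount to $\mathbb E\Lambda$.

For a balanced $u$ and any vector $\lambda$, put $e_i=\theta_i-\lambda-u_i$, and let $\bar e$ be the average of the $e_i$. Then
$$\bar e=\bar\theta-\lambda,\qquad \Lambda=\tfrac12\sum_i|e_i-\bar e|^2\le\tfrac12\sum_i|e_i|^2 . \tag{10}$$

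### A. One Dimension

*Proof of the upper bound in Theorem 2 for $d=1$.* Fix $\kappa'>\sigma^2/2$. The function $\kappa'h_0/(I(0)f)$ is bounded and has the sign of its argument. Approximate it in $L^2(\Theta)$ by a smooth, compactly supported $\varphi$ with $x\varphi(x)\ge0$.

Then $g_N(x)=\int_0^x\varphi$ is a tariff sequence. Its level is $\int\varphi h_0$, which exceeds $\sigma^2/2$ if the approximation is close enough.

The first-order conditions give a $\lambda$ with $e_i=\varphi(u_i)/N$ for all $i$. Hence $u_i=\theta_i-\bar\theta+O(1/N)$. By (10) and bounded convergence,
$$\limsup_N NL_N\le\tfrac12\int\varphi^2f .$$
The right side can be made arbitrarily close to $\kappa'^2/(2I(0))$. Let $\kappa'\downarrow\sigma^2/2$. ∎

### B. Two or More Dimensions

The next lemma bounds the loss when the distortions are concentrated on types near the clearing price. Extend $f$ by zero outside $\Theta$.

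**Lemma 3.** *Let $d\ge1$, $\rho\to0$ and $N\rho\to\infty$. Let $\psi:[0,\infty)\to[0,\infty)$ be bounded and tend to zero at infinity. Suppose that, with overwhelming probability, there is a $\lambda$ such that*
$$|e_i|\le\rho\,\psi(|\theta_i-\lambda|/\rho)\quad\text{for all }i .$$
*Fix $\alpha>0$ and put $\psi_\alpha(x)=\sup_{|x'-x|\le\alpha}\psi(x')$. Then $\max_i|\lambda-\bar\theta_{-i}|\le\alpha\rho$ with overwhelming probability. Moreover, up to an exponentially small term,*
$$\mathbb E\Lambda\le\frac{N\rho^{d+2}}2\int_{\mathbb R^d}\psi_\alpha(|y|)^2\,\mathbb Ef(\bar\theta_{-1}+\rho y)\,dy . \tag{11}$$

*Proof.* By (10), $|\lambda-\bar\theta|=O(\rho)$. Fix $\zeta\in(0,1)$. With overwhelming probability, $|\lambda|\le\zeta$ and at most $C\zeta N$ types lie in $B(0,2\zeta)$, where $C$ does not depend on $\zeta$. All other agents have $|\theta_i-\lambda|\ge\zeta$, and so $|e_i|=o(\rho)$ uniformly. Therefore
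$$|\lambda-\bar\theta|=|\bar e|\le(C\zeta\sup\psi+o(1))\rho .$$
Also $|\bar\theta-\bar\theta_{-i}|\le R/N=o(\rho)$. Taking $\zeta$ small proves the first claim.

It follows that $|e_i|\le\rho\,\psi_\alpha(|\theta_i-\bar\theta_{-i}|/\rho)$ with overwhelming probability. Insert this in (10) and use the independence of $\theta_i$ and $\bar\theta_{-i}$. ∎

*Proof of the upper bound in Theorem 2 for $d\ge2$.* Fix $\kappa>\sigma^2/2$ and put
$$\rho^2=\frac{2\kappa}{N\log N}\quad(d=2),\qquad \rho^2=\frac{2\kappa(d-2)}{dN}\quad(d\ge3).$$
The map $s(r)=r-\rho^dr^{1-d}$ is an increasing diffeomorphism from $[\rho,\infty)$ onto $[0,\infty)$. Define
$$\tau(0)=0,\qquad \tau'(s(r))=\rho^dr^{1-d},\qquad g_N(x)=N\tau(|x|). \tag{12}$$
Integration gives
$$\tau(s(r))=\rho^d\int_\rho^rx^{1-d}\,dx+\frac{\rho^2}2\Big(1-(\rho/r)^{2d-2}\Big).$$
Since $s(r)\le r\le s(r)+\rho$, the $g_N$ are uniformly bounded on bounded sets. They converge to the constant $\kappa$ uniformly on compact sets that avoid the origin, and their Hessians on such sets are $O(N\rho^d)=o(1)$. So $(g_N)$ is a tariff sequence of level $\kappa$.

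Consider a maximizer of $J_{g_N}$ at which some agents trade. The vector
$$\lambda=\theta_i-u_i-\tau'(|u_i|)\frac{u_i}{|u_i|}$$
is the same for all trading agents. If $|u_i|=s(r)>0$, it follows that $|\theta_i-\lambda|=r$ and $|e_i|=\rho^dr^{1-d}$.

If $u_i=0$, a small transfer from a trading agent cannot be profitable. Hence $|e_i|=|\theta_i-\lambda|\le\tau'(0)=\rho$. Lemma 3 therefore applies with
$$\psi(x)=\min\{x,x^{1-d}\}.$$

For $d\ge3$, apply dominated convergence in (11) and then let $\alpha\to0$. Since $\int\psi(|y|)^2dy=2d^2\omega_d/(d^2-4)$,
$$\mathbb E\Lambda\le(1+o(1))\frac d{d+2}\Big(1-\frac2d\Big)^{d/2}\frac{\omega_df_0(2\kappa)^{1+d/2}}{N^{d/2}} .$$

For $d=2$, split the integral in (11) at $|y|=\zeta/\rho$, with $\zeta$ small and fixed. The integrand vanishes for $|y|>R/\rho$, so the outer part is $O(1)$. The inner part is at most
$$\Big(\sup_{B(0,2\zeta)}f+o(1)\Big)\,2\pi\log(1/\rho).$$
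Letting $\zeta\to0$ gives $\mathbb E\Lambda\le(1+o(1))\,2\pi f_0\kappa^2/(N\log N)$.

In both cases, let $\kappa\downarrow\sigma^2/2$. This completes the proof of Theorem 2. ∎

Under (12), an agent within distance $\rho$ of the price does not trade. An agent at distance $r>\rho$ has its trade shortened by $\rho^dr^{1-d}$. Thus the distortion has the form of the Newtonian field of a uniform ball. The choice of this tariff uses the prior only through $\sigma^2$, although the safeguards in Theorem 3 also use bounds on $\Theta$ and $f$.

### C. The Flat Fee

Scaling charges every agent about $\sigma^2/(2N)$. The natural way to make such a fee individually rational is to waive it for agents who do not trade. This corresponds to the tariff $g_N(x)=\kappa\mathbf 1_{\{x\ne0\}}$.

**Theorem 4.** *Let Assumption 1 hold and let $\kappa>\sigma^2/2$. For every $d\ge1$, the mechanism of Theorem 3 with the flat fee has*
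$$\mathbb E\Lambda\sim\frac d{2(d+2)}\,\frac{\omega_df_0(2\kappa)^{1+d/2}}{N^{d/2}} .$$
*Consequently $\mathbb E\Lambda/L_N$ has order $\sqrt N$ for $d=1$ and order $\log N$ for $d=2$. For $d\ge3$,*
$$\lim_{\kappa\downarrow\sigma^2/2}\ \lim_{N\to\infty}\frac{\mathbb E\Lambda}{L_N}=\frac12\Big(1-\frac2d\Big)^{-d/2}.$$

*Proof.* Put $\rho^2=2\kappa/N$, so that the fee is $\rho^2/2$. With overwhelming probability the allocation maximizes $J_{g_N}$ and $n\ge\nu N$ agents trade. They must trade efficiently among themselves. So $e_i=0$ for each of them if $\lambda$ is their average type.

By (1), adding a non-trader $i$ to this group raises its optimal welfare by $\frac n{2(n+1)}|\theta_i-\lambda|^2$. Removing a trader $i$ lowers it by $\frac n{2(n-1)}|\theta_i-\lambda|^2$. Neither change can raise $J_{g_N}$. Hence, for fixed small $\alpha$ and large $N$, non-traders have $|\theta_i-\lambda|\le(1+\alpha)\rho$ and traders have $|\theta_i-\lambda|\ge(1-\alpha)\rho$.

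Apply Lemma 3 with $\psi(x)=x\mathbf 1_{\{x\le1+\alpha\}}$ and let $\alpha\to0$. This gives
$$\mathbb E\Lambda\le(1+o(1))\frac{N\rho^{d+2}f_0}2\int_{|y|\le1}|y|^2dy ,$$
and the integral equals $d\omega_d/(d+2)$.

Conversely, the first claim of Lemma 3 shows that, with overwhelming probability, no agent with $|\theta_i-\bar\theta_{-i}|<(1-2\alpha)\rho$ trades. Each such agent contributes $\frac12|u_i^*|^2=\frac12(1-1/N)^2|\theta_i-\bar\theta_{-i}|^2$ to $\Lambda$. Taking expectations and letting $\alpha\to0$ gives the matching lower bound. The comparisons with $L_N$ follow from Theorem 2. ∎

The limiting ratio is about $2.60$ for $d=3$, exactly $2$ for $d=4$, and about $1.42$ for $d=24$. It tends to $e/2$ as $d\to\infty$.

### D. Numerical Example

Let the types be uniform on $[-1,1]^d$. Then $f_0=2^{-d}$ and $\sigma^2=d/3$, and $I(0)=1/3$ when $d=1$. Table I gives the leading terms of the expected loss, with the flat fee evaluated in the limit $\kappa\downarrow\sigma^2/2$.

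**Table I. Asymptotics for uniform types**

| $d$ | Limit of $\mathbb P(\text{MPB})$ | Example 1 | Flat fee | Optimum $L_N$ |
|---|---|---|---|---|
| 1 | $0$ | $\frac1{6N}$ | $\frac1{18\sqrt{3N}}$ | $\frac1{24N}$ |
| 2 | $e^{-\pi/6}\approx0.59$ | $\frac1{3N}$ | $\frac\pi{36N}$ | $\frac\pi{18N\log N}$ |
| 3 | $1$ | $\frac1{2N}$ | $\frac\pi{20N^{3/2}}$ | $\frac\pi{30\sqrt3\,N^{3/2}}$ |
| 4 | $1$ | $\frac2{3N}$ | $\frac{2\pi^2}{81N^2}$ | $\frac{\pi^2}{81N^2}$ |

In this example, clearing the $d$ coordinates in separate admissible markets costs at least about $d/(24N)$. Clearing them together improves the order of the loss, although both the utilities and the prior separate across coordinates.

## VII. Agents with Unknown System Parameters

Now let the dynamics and costs differ across agents and be private. The utilities become
$$F_i(u_i)=\theta_i^Tu_i-\tfrac12u_i^TM_iu_i,\qquad u_i\in\mathbb R^d,$$
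and agent $i$ bids the pair $(M_i,\theta_i)$. Admissibility and $L_N$ are defined as before.

**Theorem 5.** *Suppose the pairs $(M_i,\theta_i)$ are i.i.d. and satisfy the following.*

1. *The eigenvalues of $M_i$, and of every permitted bid for it, lie in $[\mu_-,\mu_+]\subset(0,\infty)$.*
2. *Given $M_i$, the vector $\theta_i$ has a density on $\Theta$ that lies between two fixed positive constants.*
3. *The limiting price $(\mathbb EM_i^{-1})^{-1}\mathbb E[M_i^{-1}\theta_i]$ is interior to $\Theta$.*

*Then, for large $N$, $L_N$ lies between two positive multiples of $1/N$ if $d=1$, of $1/(N\log N)$ if $d=2$, and of $N^{-d/2}$ if $d\ge3$.*

*Proof.* Translate the types so that the limiting price is zero, and let $\sigma^2=\mathbb E|\theta_i-\mathbb E\theta_i|^2$. The efficient price and allocation are
$$\lambda^*=\Big(\sum_jM_j^{-1}\Big)^{-1}\sum_jM_j^{-1}\theta_j,\qquad u_i^*=M_i^{-1}(\theta_i-\lambda^*).$$
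They are uniformly bounded, say $|u_i^*|\le C_0$. Moreover,
$$F=\tfrac12\sum_iu_i^{*T}M_iu_i^*\ge\frac1{2\mu_+}\sum_i|\theta_i-\bar\theta|^2,\qquad \Lambda=\tfrac12\sum_i(u_i-u_i^*)^TM_i(u_i-u_i^*). \tag{13}$$

Let $\lambda_{-i}$ be the efficient price without agent $i$. Put $\Gamma_i=(\sum_{j\ne i}M_j^{-1})^{-1}$, whose eigenvalues are of order $1/N$. Supplying $v$ to agent $i$ costs the others $\lambda_{-i}^Tv+\frac12v^T\Gamma_iv$. Hence
$$m_i=\max_v\Big[(\theta_i-\lambda_{-i})^Tv-\tfrac12v^T(M_i+\Gamma_i)v\Big]. \tag{14}$$
The maximum is attained at $v=u_i^*$, and $\lambda^*=\lambda_{-i}+\Gamma_iu_i^*$.

**Lower bound.** From (14),
$$\nabla_{\theta_i}m_i=u_i^*,\qquad m_i\le\frac{|\theta_i-\lambda_{-i}|^2}{2\mu_-},\qquad \sum_im_i-F=\tfrac12\sum_iu_i^{*T}\Gamma_iu_i^* .$$
By (13), the expectation of the last quantity is bounded below by a positive constant. So $t_i=m_i-V_i$ satisfies (4) and (5) up to constant factors, with $\lambda_{-i}$ in place of $\bar\theta_{-i}$. Hoeffding's inequality gives $|\lambda_{-i}|\le\delta$ with overwhelming probability.

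Condition on all the matrices and on $\theta_{-i}$, and apply Lemma 1 to $\mu_-t_i$. For $d\ge2$ this yields (6) up to constant factors. Taking $\rho^2$ to be a small multiple of $1/N$ gives the claimed order. For $d=1$, the claim follows because $I(\lambda)$ is uniformly bounded.

**Upper bound.** Use the construction of Theorem 3 with regimes 0 and 1 only, giving regime 0 the score $N\sigma^2/(4\mu_+)$. Take $g_N(x)=\kappa x^2$ if $d=1$, and the tariff (12) if $d\ge2$. The constant $\kappa$ will be chosen large. IC and IR hold as before.

Comparison with $u^*$ again gives (9). By (13), regime 1 is then chosen with overwhelming probability. In regime 0 the payments vanish and the loss is $O(N)$.

Whenever regime 1 is chosen, $F\ge N\sigma^2/(4\mu_+)$. As in Theorem 3, there are therefore $\eta,\nu>0$, independent of $\kappa$, such that for large $N$ at least $\nu N$ agents have $|u_i|>\eta$. Lemma 2 gives
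$$\sum_ip_i\ge\nu\kappa\min\{1,\eta^2\}-\frac{\mu_+C_0^2}{2\nu}-o(1).$$
Fix $\kappa$ large enough that the constant on the right is positive. Then BB holds at every profile for large $N$.

In regime 1, let $\lambda$ be the common gradient of $F_i-g_N/N$ among trading agents, and put $e_i=\theta_i-\lambda-M_iu_i$. Balance gives
$$\lambda^*-\lambda=\Big(\sum_jM_j^{-1}\Big)^{-1}\sum_jM_j^{-1}e_j,\qquad M_i(u_i^*-u_i)=e_i-(\lambda^*-\lambda).$$
A weighted mean minimizes the corresponding weighted sum of squares, so $\Lambda\le\sum_i|e_i|^2/(2\mu_-)$.

For $d=1$, we have $e_i=2\kappa u_i/N$, and hence $\Lambda=O(1/N)$.

For $d\ge2$, the first-order conditions give $|e_i|\le\rho$ for all agents and $|e_i|\le\rho^d|u_i|^{1-d}$ for trading agents. Thus $|\lambda-\lambda_{-i}|=O(\rho)$ and $\mu_+|u_i|\ge|\theta_i-\lambda_{-i}|-O(\rho)$. Combining these bounds,
$$|e_i|\le C\rho\,\big(1+|\theta_i-\lambda_{-i}|/\rho\big)^{1-d}.$$
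Since $\theta_i$ has a bounded density and is independent of $\lambda_{-i}$,
$$\mathbb E\Lambda=O\Big(N\rho^{d+2}\int_{|y|\le C/\rho}(1+|y|)^{2-2d}\,dy\Big).$$
This is $O(1/(N\log N))$ for $d=2$ and $O(N^{-d/2})$ for $d\ge3$. ∎

## VIII. Concluding Remarks

In the LQ markets considered here, the cost of financing truthful bidding is governed by the dimension of the agents' private information. From dimension three onward, market power balance is typical and a flat fee has the optimal order. In dimensions one and two, a flat fee loses an unbounded factor. With common system parameters, excluding a deficit at every profile costs no more, to leading order, than excluding it on average.

The results are asymptotic in $N$ for fixed $d$, and they use bounded types and a known prior. We have not determined the leading constants when the system parameters are private, nor studied the cost of computing the nonconcave safeguard regime. It also remains open how much welfare is lost in the stochastic market of [1] if information arrives over time and agents may withdraw in any period.

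## References

[1] K. Ma and P. R. Kumar, "Incentive compatibility in stochastic dynamic systems," arXiv:1901.01978, 2019.

[2] J. R. Green and J.-J. Laffont, *Incentives in Public Decision-Making*. North-Holland, 1979.

[3] R. B. Myerson and M. A. Satterthwaite, "Efficient mechanisms for bilateral trading," *J. Econ. Theory*, vol. 29, 1983.

[4] T. A. Gresik and M. A. Satterthwaite, "The rate at which a simple market converges to efficiency as the number of traders increases," *J. Econ. Theory*, vol. 48, 1989.

[5] R. P. McAfee, "A dominant strategy double auction," *J. Econ. Theory*, vol. 56, 1992.

[6] M. A. Satterthwaite and S. R. Williams, "The optimality of a simple market mechanism," *Econometrica*, vol. 70, 2002.

[7] T. Tatur, "Asymptotically optimal market mechanisms," working paper, Northwestern University, 2001. See also "On the trade off between deficit and inefficiency and the double auction with a fixed transaction fee," *Econometrica*, vol. 73, 2005.

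[8] P. Andreyanov and T. Sadzik, "Robust mechanism design of exchange," *Rev. Econ. Stud.*, vol. 88, 2021.

[9] A. Kovalenkov, "Simple strategy-proof approximately Walrasian mechanisms," *J. Econ. Theory*, vol. 103, 2002.

[10] E. Segal-Halevi, A. Hassidim, and Y. Aumann, "Double auctions in markets for multiple kinds of goods," arXiv:1604.06210.

[11] T. Le, S. Hämäläinen, and C. Barilla, "The fiscal limits of efficient trade," arXiv:2610.34460, 2026.

[12] M. Armstrong, "Multiproduct nonlinear pricing," *Econometrica*, vol. 64, 1996.

[13] J.-C. Rochet and P. Choné, "Ironing, sweeping, and multidimensional screening," *Econometrica*, vol. 66, 1998.

[14] L. D. O'Brien, "Monopolist nonlinear pricing in a seller's market," arXiv:2609.24011, 2026.

[15] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, 1973.

[16] K. Roberts, "The characterization of implementable choice rules," in *Aggregation and Revelation of Preferences*, J.-J. Laffont, Ed. North-Holland, 1979.

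[17] T. Groves and M. Loeb, "Incentives and public inputs," *J. Public Econ.*, vol. 4, 1975.

[18] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983, Sec. 7.8.
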